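# Wald statistics in high-dimensional PCA via an exact pivot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Löffler's Berry–Esseen bound for the plug-in Wald statistic of a spectral projector, based on $n$ Gaussian observations in $\mathbb R^p$. Written in the sample eigenbasis, the statistic can be compared term by term with a pivot that contains an exact $\chi^2$ variable. No expansion of the empirical projector is needed. The argument gives the stronger rate $p^{-1/2}+p^{3/2}/n$, for eigenvalues of any multiplicity and without conditions on the effective rank or on the size of the smallest eigenvalue.

## 1. Introduction

Inference in principal component analysis (PCA) concerns the spectral projectors $P_r$ of a covariance matrix $\Sigma$. For fixed dimension, $\chi^2$ tests for eigenvectors and eigenspaces go back to Anderson [1] and Tyler [12]. For growing dimension, the law of the error $\|\hat P_r-P_r\|_F^2$ has been studied by normal approximation [6], by the bootstrap [10], and by relative perturbation bounds [4].

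Löffler [7] weighted this error by the estimated Fisher information and obtained a Berry–Esseen bound for the resulting Wald statistic. In the spiked covariance model his bound is informative for $p=o(n^{2/3})$. His proof, the only one we know of, has three parts. It adapts the concentration arguments of [6] to the statistic with known Fisher information. It then bounds the bias, using a second-order expansion of $\hat P_r$ and the inequalities of [5]. Finally it compares the true and estimated Fisher informations through matrix power series.

This note replaces all three parts by one deterministic inequality and the classical decomposition of a regression sum of squares. The only limit or concentration theorems we use are the Berry–Esseen theorem for a $\chi^2$ variable and the standard bound on the singular values of a Gaussian matrix.

Several ingredients are old. Our pivot is a trace version of Anderson's statistic [1], with the true eigenvalue in place of its estimate. The expression of Anderson's statistic in the sample eigenbasis is used, for fixed $p$, in [11]. Exact inference on eigenvectors by regression goes back to Mallows [8], and the Wishart decomposition involved is in [9, Theorem 3.2.10]. Our contribution is the comparison in Lemma 2.1, and the observation that it suffices for the whole range $p=o(n^{2/3})$.

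### 1.1. Set-up & notation

We write $\|\cdot\|$ for the operator and Euclidean norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Kronecker products act by $(A\otimes B)D=ADB^T$.

Let $X_1,\dots,X_n$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite, and let $\hat\Sigma=n^{-1}\sum_k X_kX_k^T$. The eigenvalues of $\Sigma$ are $\mu_1\ge\dots\ge\mu_p=\lambda_{\min}$, and its effective rank is $\mathbf r(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|$. The eigenvalues of $\hat\Sigma$ are $\hat\mu_1\ge\dots\ge\hat\mu_p$, with orthonormal eigenvectors $\hat\theta_1,\dots,\hat\theta_p$.

Fix an eigenvalue $\lambda_r$ of $\Sigma$, with spectral projector $P_r$, index set $\Delta=\{j:\mu_j=\lambda_r\}$ and multiplicity $m=|\Delta|<p$. Let $\bar g_r$ be its distance to the rest of the spectrum, and put
$$
d=m(p-m),\qquad \kappa=\tfrac12\min(\bar g_r/\lambda_r,\,1).
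$$
Let $\hat P_r=\sum_{j\in\Delta}\hat\theta_j\hat\theta_j^T$, and let $\hat\lambda_r$ be any one of the $\hat\mu_j$, $j\in\Delta$. Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $m$ and $\kappa$.

## 2. Main result

With $\hat C_r^{-1}=\hat\lambda_rI-\hat\Sigma$, the Wald statistic of [7] is
$$
W=n\big\|\hat{\mathbb I}(\hat P_r)^{1/2}(\hat P_r-P_r)\big\|_F^2,
$$
where
$$
\hat{\mathbb I}(\hat P_r)^{1/2}=\frac1{\sqrt2}\Big[\hat\Sigma^{-1/2}\hat C_r^{-1}\otimes\hat P_r\hat\Sigma^{-1/2}+\hat\Sigma^{-1/2}\hat P_r\otimes\hat C_r^{-1}\hat\Sigma^{-1/2}\Big].\tag{2.1}
$$
It is defined almost surely if $n\ge p$. If $n<p$ it may be given any value. We compare it with
$$
T=n\operatorname{tr}\Big[P_r\big(\lambda_r^{-1}\hat\Sigma+\lambda_r\hat\Sigma^{-1}-2I\big)\Big],
$$
whose law will be seen to depend only on $n$, $p$ and $m$. The comparison involves no probability.

**Lemma 2.1.** *Let $\hat\Sigma$ be any positive definite matrix such that*
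$$
|\hat\mu_j/\lambda_r-1|<\kappa\ \text{ for } j\in\Delta,\qquad |\hat\mu_i/\lambda_r-1|\ge\kappa\ \text{ for } i\notin\Delta.\tag{2.2}
$$
*Then*
$$
|W-T|\lesssim \frac{T^2}{n}+n\big\|\lambda_r^{-1}P_r\hat\Sigma P_r-P_r\big\|^2 .
$$

For Gaussian data the right-hand side is of order $p^2/n+1$, while $T$ fluctuates on the scale $\sqrt p$. The ratio of the two is the rate in our theorem.

**Theorem 2.1.** *Let $\Phi$ be the standard normal distribution function. For all $n$, $p$ and $\Sigma$ as in Section 1.1,*
$$
\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{W-d}{\sqrt{2d}}\le x\right)-\Phi(x)\right|\le C(m,\kappa)\left(\frac1{\sqrt p}+\frac{p^{3/2}}n\right).\tag{2.3}
$$

This contains Theorem 2.1 of [7]. That theorem assumes $\mathbf r(\Sigma)=o(n)$, $\mathbb E\|\hat\Sigma-\Sigma\|\le(1-\gamma)\bar g_r/2$, and lower bounds on $\bar g_r$ and $\lambda_{\min}$. It bounds the left-hand side of (2.3) by $C(\gamma,\bar g_r,m,\|\Sigma\|,\lambda_r)$ times
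$$
\frac1{\sqrt p}+\frac{\mathbf r(\Sigma)^2\vee\log^2p}{n\sqrt p\,\lambda_{\min}^3}+\sqrt{\frac{p\log p}n}+\frac{(\mathbf r(\Sigma)\vee\log p)\sqrt{\log p}}{\lambda_{\min}\sqrt{np}}+\frac{\sqrt p\,\mathbf r(\Sigma)}n .\tag{2.4}
$$
Since $p\lambda_{\min}\le\|\Sigma\|\,\mathbf r(\Sigma)$ and $\lambda_{\min}\le\|\Sigma\|$, we have
$$
\frac{p^{3/2}}n\le\|\Sigma\|^3\,\frac{\mathbf r(\Sigma)^2}{n\sqrt p\,\lambda_{\min}^3}.
$$
Hence (2.3) implies the bound of [7], with constant $C(m,\kappa)(1\vee\|\Sigma\|^3)$ and with only the first two terms of (2.4).

In the spiked covariance model with fixed spikes, both results apply for $p=o(n^{2/3})$. For decaying eigenvalues $\mu_j=j^{-\alpha}$ with $0<\alpha<1$ and fixed $r$, the bound (2.4) needs $p^{3/2+\alpha}=o(n)$. The bound (2.3) needs only $p^{3/2}=o(n)$, for every $\alpha>0$. The remark at the end of Section 3 shows that the normal limit can fail when $p^{3/2}\asymp n$.

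## 3. Proofs

We use two standard results. The first is [2, Theorem II.13]; see also [13, Corollary 5.35]. If $G$ is an $n\times p$ matrix of independent standard Gaussian variables, $n\ge p$ and $t\ge0$, then
$$
\mathbb P\big(\text{every singular value of $G$ is within $\sqrt p+t$ of $\sqrt n$}\big)\ge1-2e^{-t^2/2}.\tag{3.1}
$$
The second is the classical Berry–Esseen theorem. For $\xi\sim\chi^2_d$ and an absolute constant $C_0$, it gives
$$
\sup_x\left|\mathbb P\left(\frac{\xi-d}{\sqrt{2d}}\le x\right)-\Phi(x)\right|\le\frac{C_0}{\sqrt d}.\tag{3.2}
$$

Lemma 2.1 and Theorem 2.1 are unaffected by rotating or rescaling the data. We therefore assume that
$$
\lambda_r=1,\qquad \Sigma=\operatorname{diag}(I_m,\Sigma'),\qquad P_r=\operatorname{diag}(I_m,0).
$$
The subscript $11$ denotes the upper left $m\times m$ block of a matrix. With $f(x)=x+x^{-1}-2=(x-1)^2/x$, we then have $T=n\operatorname{tr}f(\hat\Sigma)_{11}$.

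**Proof of Lemma 2.1.** Let $v_i\in\mathbb R^m$ consist of the first $m$ coordinates of $\hat\theta_i$. The spectral theorem gives
$$
\sum_iv_iv_i^T=I,\qquad \sum_i(\hat\mu_i-1)v_iv_i^T=\hat\Sigma_{11}-I,\qquad T=n\sum_if(\hat\mu_i)\|v_i\|^2.\tag{3.3}
$$
We first bound the two quantities
$$
s=\sum_{i\notin\Delta}(1\vee\hat\mu_i)\|v_i\|^2,\qquad \delta=\max_{j\in\Delta}|\hat\mu_j-1|\le\tfrac12 .
$$
For $i\notin\Delta$, condition (2.2) gives $1\vee\hat\mu_i\le 2\kappa^{-1}|\hat\mu_i-1|$. Thus $1\vee\hat\mu_i\le(1\vee\hat\mu_i)^2/\hat\mu_i\le4\kappa^{-2}f(\hat\mu_i)$. Summing yields a residual bound in the manner of Davis and Kahan [3]:
$$
s\lesssim T/n.\tag{3.4}
$$
Next let $M$ be the $m\times m$ matrix with columns $v_j$, $j\in\Delta$, and let $L=\operatorname{diag}(\hat\mu_j-1)_{j\in\Delta}$. Since $|\hat\mu_i-1|\le1\vee\hat\mu_i$, the first two identities in (3.3) show that
$$
(1-s)I\preceq MM^T\preceq I,\qquad \|MLM^T\|\le\|\hat\Sigma_{11}-I\|+s.\tag{3.5}
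$$
If $s<1$, then $\|M^{-1}\|^2\le(1-s)^{-1}$, so $(1-s)\delta=(1-s)\|L\|\le\|MLM^T\|$. If $s\ge1$, the same inequality is trivial. As $\delta\le1$, we conclude that
$$
\delta\le\|\hat\Sigma_{11}-I\|+2s.\tag{3.6}
$$

Now compute $W$ in the basis $(\hat\theta_i)$, in which every matrix in (2.1) is diagonal. Let $D_{ij}=\hat\theta_i^T(\hat P_r-P_r)\hat\theta_j$. The $(i,j)$ entry of $\hat{\mathbb I}(\hat P_r)^{1/2}(\hat P_r-P_r)$ is
$$
\frac{(\hat\lambda_r-\hat\mu_i)\mathbf 1_{j\in\Delta}+(\hat\lambda_r-\hat\mu_j)\mathbf 1_{i\in\Delta}}{\sqrt{2\hat\mu_i\hat\mu_j}}\,D_{ij}.
$$
Here $|D_{ij}|\le1$, and $D_{ij}=-\langle v_i,v_j\rangle$ for $i\ne j$. The entry vanishes if neither index lies in $\Delta$, and it is $O(\delta)$ if both do. Likewise $f(\hat\mu_j)\le2\delta^2$ for $j\in\Delta$. Therefore
$$
\begin{aligned}
W&=n\sum_{i\notin\Delta}\sum_{j\in\Delta}\frac{(\hat\lambda_r-\hat\mu_i)^2}{\hat\mu_i\hat\mu_j}\langle v_i,v_j\rangle^2+O(n\delta^2),\\
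T&=n\sum_{i\notin\Delta}f(\hat\mu_i)\|v_i\|^2+O(n\delta^2).
\end{aligned}\tag{3.7}
$$
These sums can be compared term by term. For $i\notin\Delta$ and $j\in\Delta$, condition (2.2) gives
$$
\frac{(\hat\lambda_r-\hat\mu_i)^2}{\hat\mu_i\hat\mu_j}=\frac{f(\hat\mu_i)}{\hat\mu_j}\left(1+\frac{\hat\lambda_r-1}{1-\hat\mu_i}\right)^2=f(\hat\mu_i)\big(1+O(\delta)\big).
$$
By (3.5), the sum $\sum_{j\in\Delta}\langle v_i,v_j\rangle^2=v_i^TMM^Tv_i$ lies between $(1-s)\|v_i\|^2$ and $\|v_i\|^2$. Hence
$$
|W-T|\lesssim(\delta+s)T+n\delta^2\lesssim \frac{T^2}n+n\delta^2\lesssim\frac{T^2}n+n\|\hat\Sigma_{11}-I\|^2,
$$
where we used $2\delta T\le T^2/n+n\delta^2$, (3.4) and (3.6). $\square$

**Proof of Theorem 2.1.** Put $\varepsilon=5\sqrt{p/n}$. We may assume that $\varepsilon\le\kappa/2\le1/4$. Otherwise $p^{3/2}/n\ge\kappa^2/100$, and (2.3) holds with $C=100/\kappa^2$.

We first split off a $\chi^2$ variable from $T$. Write the $n\times p$ data matrix as $(Y,Z)$, where $Y$ consists of the first $m$ columns. Then $Y$ has independent standard Gaussian entries and is independent of $Z$. Let $H$ be the orthogonal projector onto the column space of $Z$, which has dimension $p-m$ almost surely, and set
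$$
A=Y^T(I-H)Y,\qquad B=Y^THY.
$$
Given $Z$, these are independent $m\times m$ Wishart matrices with identity scale and with $n-p+m$ and $p-m$ degrees of freedom. This conditional law does not involve $Z$, so it is also their unconditional law. In particular,
$$
\xi=\operatorname{tr}B\sim\chi^2_d\qquad\text{is independent of}\qquad R=\|A-nI\|_F^2/n .
$$
We have $\mathbb EA=(n-p+m)I$, and each entry of $A$ has variance at most $2n$. Thus
$$
\mathbb ER\le 2m^2+mp^2/n.\tag{3.8}
$$
Moreover $n\hat\Sigma_{11}=A+B$, and block inversion gives $(\hat\Sigma^{-1})_{11}=nA^{-1}$. This yields the exact identity
$$
T=\operatorname{tr}\big(A+B+n^2A^{-1}-2nI\big)=\xi+\operatorname{tr}\big(A^{-1}(A-nI)^2\big).\tag{3.9}
$$

Let $V=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $\Omega=\{\|V-I\|\le\varepsilon\}$. Taking $t=\sqrt p$ in (3.1) gives $\mathbb P(\Omega^c)\le2e^{-p/2}$. On $\Omega$ we have $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$, so the min-max principle gives $|\hat\mu_i-\mu_i|\le\varepsilon\mu_i$ for all $i$. This implies (2.2). Indeed, $|\hat\mu_j-1|\le\kappa/2$ for $j\in\Delta$, while for $i\notin\Delta$
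$$
|\hat\mu_i-1|\ge(1-\varepsilon)|\mu_i-1|-\varepsilon\ge\tfrac34\cdot2\kappa-\tfrac12\kappa=\kappa .
$$
Since $\hat\Sigma_{11}=V_{11}$ and $(\hat\Sigma^{-1})_{11}=(V^{-1})_{11}$, on $\Omega$ we also have
$$
T=n\operatorname{tr}f(V)_{11}\le2nm\varepsilon^2=50mp,\qquad n\|A^{-1}\|\le\|V^{-1}\|\le2 .
$$
By (3.9), $0\le T-\xi\le2R$. In particular $\|B\|\le\xi\le T$, and so
$$
n\|\hat\Sigma_{11}-I\|^2=\|A-nI+B\|^2/n\le2R+2T^2/n.
$$
Lemma 2.1 now shows that, for some $C_1=C_1(m,\kappa)$,
$$
\frac{|W-\xi|}{\sqrt{2d}}\le\eta:=C_1\frac{R+p^2/n}{\sqrt{2d}}\qquad\text{on }\Omega .
$$

The random variable $\eta$ is independent of $\xi$. Conditioning on $\eta$, and using (3.2) and $\Phi'\le1$, we get
$$
\mathbb P\left(\frac{W-d}{\sqrt{2d}}\le x\right)\le\mathbb P\left(\frac{\xi-d}{\sqrt{2d}}\le x+\eta\right)+\mathbb P(\Omega^c)\le\Phi(x)+\mathbb E\eta+\frac{C_0}{\sqrt d}+2e^{-p/2}.
$$
The matching lower bound follows in the same way from $x-\eta$. Finally $d\ge p-1\ge p/2$, so (3.8) gives $\mathbb E\eta\lesssim p^{-1/2}+p^{3/2}/n$. This proves (2.3). $\square$

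**Remark.** The exponent $2/3$ cannot be increased. Take $r=m=1$ and $\Sigma=\operatorname{diag}(1,\tau I_{p-1})$ with $0<\tau\le1/2$. For $m=1$ the first line of (3.7) has no remainder, and it reads
$$
W=v_1^2\cdot n\big(\hat\mu_1(\hat\Sigma^{-1})_{11}+\hat\mu_1^{-1}\hat\Sigma_{11}-2\big).
$$
This is Anderson's statistic multiplied by a squared cosine.

Fix $n\ge p$, write $Z=\sqrt\tau Z_0$ with $Z_0$ standard Gaussian, and let $\tau\to0$. Then $A$ and $B$ do not change, while $v_1^2\to1$ and $\hat\mu_1\to\hat\Sigma_{11}$. Hence $W\to nB/A$ almost surely, where $B\sim\chi^2_{p-1}$ and $A\sim\chi^2_{n-p+1}$.

Now let $n\to\infty$ with $p^{3/2}/n\to c\in(0,\infty)$. Then $nB/A=B+(1+o_{\mathbb P}(1))\,p^2/n$. If $\tau=\tau_n$ tends to zero fast enough, it follows that $(W-d)/\sqrt{2d}$ converges in law to $N(c/\sqrt2,1)$, although $\kappa\ge1/4$ throughout.
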